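# The price of the reversibility check in locally adaptive MCMC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The autoMALA sampler and its successors search for a step size at each iteration, and discard the move unless the reverse search gives the same answer. We study how much this check costs, per iteration and at stationarity, for step sizes on a dyadic grid below a given maximum. We assume no convexity or product structure, and our constants do not depend on the dimension. A halving search with a shared slice level has mean squared accepted step size at least that of the best fixed step size, and at least half that of any exact locally adaptive rule. A search in random order is within a universal factor of every such rule in expected squared jump distance, provided the fixed-step jump distances have a finite sum. Versions of both results hold simultaneously under all slowly varying reweightings of the state space. For the published AutoStep sampler, we prove a comparison with every fixed step size whose acceptance rate exceeds 1/2, up to an explicit term from the initial step size. In contrast, the original autoMALA kernel can freeze: we construct a smooth univariate target that satisfies its standing assumptions and on which it is reducible. Redrawing the initial step size from a density positive on a half-line restores ergodicity for every positive target satisfying those assumptions.

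## 1 INTRODUCTION

The Metropolis-adjusted Langevin algorithm (MALA) needs a step size, and a target whose scale varies may need different step sizes in different places. Biron-Lattes et al. (2024) address this with autoMALA, which doubles or halves the step size until the energy error of the proposal crosses a random threshold. The search is then repeated from the proposal, and the move is rejected if the two searches disagree. This *reversibility check* makes the sampler exact.

The check could also cancel the benefit of the search, because it tends to fail where the geometry changes. Its authors observed that it usually passes at stationarity, and conjectured that autoMALA is irreducible under reasonable conditions. Liu et al. (2025) introduced an irreducible two-sided variant, AutoStep, and proposed the analysis of its sampling efficiency as future work. Two questions thus remain. Can a search followed by a check compete with the best possible tuning, global or local, on an arbitrary target? And can the check stop autoMALA altogether?

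We answer both affirmatively, the first for one-step measures of efficiency. Consider the efficiency of fixed-step MALA as a function of the step size on a dyadic grid. Global tuning earns the *maximum* of this curve. No exact locally adaptive rule can earn more than its *sum*. We show that one search and one check earn a universal fraction of the sum (Theorems 3.1 and 3.2), and prove a related bound for unmodified AutoStep (Theorem 3.3). The reason is that a suitable search rejects a move only when a larger step is available from its endpoint, so rejections can be charged to larger accepted steps.

For the second question, we show that the irreducibility conjecture fails under the assumptions used to prove invariance (Theorem 3.5). A small change to the initial step size repairs it (Theorem 3.6). All proofs are in the supplement.

**Related work.** Liu et al. (2025) bound the search cost of AutoStep and give an upper bound on its energy jumps. Gibbs self-tuning is a general framework for exact local tuning (Bou-Rabee et al., 2024), with developments for Hamiltonian Monte Carlo (Bou-Rabee et al., 2025). Delayed rejection also adapts the step size (Green and Mira, 2001; Modi et al., 2024), but its standard acceptance formula uses a number of evaluations exponential in the number of stages. Grazzi et al. (2026) and Qin (2026) prove spectral gap bounds for step sizes drawn independently of the state. To our knowledge, no earlier result compares a reversibility-checked search with the best locally adaptive rule on arbitrary targets.

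Our algorithms use familiar ingredients. The slice level and the reverse test come from Neal (2003), and sharing one uniform variable among successive proposals appears in Park and Atchadé (2020). Yang et al. (2019) favour long jumps among proposals of several scales. Keeping an edge that both endpoints prefer, possibly under random priorities, is a standard device for matchings and independent sets (Luby, 1986; Preis, 1999).

## 2 BACKGROUND

Let $\pi\propto e^{-U}$ on $\mathbb R^d$, with $U$ continuously differentiable. A fixed mass matrix can be removed by a linear change of variables, so we take it to be the identity. Write $z=(x,p)$ and $\mu(z)=\pi(x)\,\mathcal N(p\mid 0,I)$. A leapfrog step of size $\epsilon$ followed by a momentum flip is a volume-preserving involution $L_\epsilon$. It moves $x$ to $x+\epsilon p-\epsilon^2\nabla U(x)/2$. Its log acceptance ratio is
$$\ell_\epsilon(z)=\log\mu(L_\epsilon z)-\log\mu(z).$$

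**autoMALA** draws $p$, draws $(a,b)$ uniformly on $\{0<a<b<1\}$, and starts at a step size $\epsilon_0$.

- If $\log a<\ell<\log b$, it keeps $\epsilon_0$.
- If $\ell\le\log a$, it halves until $\ell>\log a$.
- If $\ell\ge\log b$, it doubles until $\ell<\log b$ and then halves once.

If the same procedure, with the same $(a,b)$, returns the same $\epsilon$ from $L_\epsilon z$, the move is accepted with probability $1\wedge e^{\ell_\epsilon(z)}$. Otherwise it is rejected. **AutoStep** uses $-|\ell|$ in place of $\ell$ in the search.

**The benchmark.** For $k\ge0$, put $\epsilon_k=2^{-k}\epsilon_0$, $L_k=L_{\epsilon_k}$ and $\ell_k=\ell_{\epsilon_k}$. Let $x_k$ be the position of $L_kz$, and let $\delta_k(z)=|x_k-x|$.

An *exact rule* $Q$ is any mechanism that takes $z\sim\mu$, stays put or moves to some $L_kz$, and has output distributed as $\mu$. It may use auxiliary variables, be non-reversible, and know the whole target. Let $q_k(z)$ be its probability of moving by $L_k$. MALA with step size $\epsilon_k$ is the rule $M_k$ with $q_k=1\wedge e^{\ell_k}$. We denote its acceptance rate by $\alpha_k$.

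We also want to measure efficiency in a chosen part of the space. Fix a symmetric measurable set $\Gamma\subset\mathbb R^d\times\mathbb R^d$ of *permitted moves* containing a neighbourhood of the diagonal, and put $\Gamma_k=\{z:(x,x_k)\in\Gamma\}$. For $\Lambda\ge1$, call a $\mu$-integrable weight $\omega\ge0$ *$\Lambda$-regular* if $\omega(L_kz)\le\Lambda\omega(z)$ for all $k$ and $z\in\Gamma_k$. Define the *speed* and the *expected squared jump distance* (ESJD) by
$$
S_\omega(Q)=\sum_k\epsilon_k^2\int_{\Gamma_k}\omega\,q_k\,d\mu,\qquad
J_\omega(Q)=\sum_k\int_{\Gamma_k}\omega\,\delta_k^2\,q_k\,d\mu .
$$
We drop the subscript when $\omega=1$ and all moves are permitted. Then $S(M_k)=\alpha_k\epsilon_k^2$ is the quantity maximized in optimal scaling theory (Roberts and Rosenthal, 1998).

Exactness gives $\int_Bq_k\,d\mu\le\mu(L_kB)=\int_Be^{\ell_k}d\mu$ for every measurable $B$. Hence $q_k\le1\wedge e^{\ell_k}$ almost everywhere, and every exact rule satisfies
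$$
S_\omega(Q)\le\sum_kS_\omega(M_k),\qquad J_\omega(Q)\le\sum_kJ_\omega(M_k).\tag{1}
$$

## 3 THE REVERSIBILITY CHECK

### 3.1 Two searches

Both searches first draw $p\sim\mathcal N(0,I)$ and a slice level $h\sim\mathrm{Unif}(0,\mu(z))$. Call $k$ *admissible* at $z$ if $z\in\Gamma_k$ and $\mu(L_kz)>h$. The reverse search uses the same $h$, and there is no further Metropolis–Hastings step. All large $k$ are admissible, by continuity.

**Algorithm 1 (halving), denoted $H$.**

1. Find the smallest $K$ that is admissible at $z$.
2. Move to $z'=L_Kz$ unless some $k<K$ is admissible at $z'$.

This takes at most $2K+1$ leapfrog evaluations.

Because of the drift, a larger Langevin step need not give a longer jump. The second search therefore ranks steps by jump length, which is known before the target is evaluated at the proposal.

**Algorithm 2 (random order), denoted $H_\gamma$, for $0<\gamma\le1$.**

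1. Give each $k$ an independent exponential clock of rate $\delta_k(z)^\gamma$. Test the steps in the order in which their clocks ring. Let $K$ be the first admissible one, and let $\tau$ be its time.
2. At $z'=L_Kz$, draw fresh clocks of rates $\delta_k(z')^\gamma$ for $k\ne K$. Move to $z'$ unless one that is admissible at $z'$ rings before $\tau$.

The rates are bounded by a geometric sequence, so the clocks can be generated in order by thinning.

### 3.2 Theoretical results: efficiency

**Theorem 3.1 (Halving matches the best fixed step).** *Algorithm 1 is $\mu$-reversible. For every $\Lambda$-regular weight $\omega$ with $\Lambda\le3$, and every exact rule $Q$,*
$$
S_\omega(H)\ge\sup_kS_\omega(M_k),\qquad
S_\omega(H)\ge\frac{3-\Lambda}{4}\sum_kS_\omega(M_k)\ge\frac{3-\Lambda}4\,S_\omega(Q).
$$
*In particular, $S(H)\ge S(Q)/2$.*

The algorithm does not know $\omega$. Consider Neal's funnel, whose log-scale coordinate $x^{(1)}$ is $\mathcal N(0,9)$, and permit moves that change $x^{(1)}$ by at most 1. The weights $e^{\lambda x^{(1)}}$ with $|\lambda|\le1$ are all $e$-regular, and they recentre $x^{(1)}$ at $9\lambda$. On permitted moves, one sampler therefore matches both the best step size for the neck and the best step size for the mouth.

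The proof applies to any sequence of volume-preserving involutions, with the convention that the chain stays put if no step is admissible. For random-walk proposals and a fixed vector $u$, the weight $(u\cdot p)^2$ is 1-regular, and $S_\omega$ is exactly the ESJD of $u\cdot x$. For Langevin proposals, the ESJD is controlled by the second search.

**Theorem 3.2 (Near-optimal jump distance).** *Algorithm 2 is $\mu$-reversible. Let $\omega$ be $\Lambda$-regular, with $\sum_kJ_\omega(M_k)<\infty$. Then for every exact rule $Q$,*
$$
J_\omega(H_\gamma)\ge\frac{\gamma}{13(3\Lambda)^\gamma}\sum_kJ_\omega(M_k)\ge\frac{\gamma}{13(3\Lambda)^\gamma}\,J_\omega(Q).
$$
*Let $\delta_*$ be the longest admissible jump from $z$. Each of the two searches tests, in expectation, at most $7/\gamma$ steps whose jump is at most $\delta_*$.*

In the unweighted case the sum is finite whenever $\int|\nabla U|^2d\pi<\infty$. Taking $\gamma=1$ then determines the value of local adaptation up to a constant:
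$$\frac1{39}\sum_kJ(M_k)\le\sup_QJ(Q)\le\sum_kJ(M_k).$$
For rapidly varying weights, $\gamma=1/\log(3\Lambda)$ gives a factor of at least $1/(36\log(3\Lambda))$.

The next result concerns AutoStep as published, with fixed $\epsilon_0$ and mass matrix. Its speed is counted on steps of size at most $\epsilon_0$; larger steps could only add to it.

**Theorem 3.3 (AutoStep).** *For every target, AutoStep satisfies*
$$
S(\mathrm{AutoStep})+\alpha_0\epsilon_0^2\ \ge\ \max\Big\{\frac49\sup_k\big(\alpha_k-\tfrac12\big)\epsilon_k^2,\ \ \frac1{80}\sum_k\epsilon_k^2\,\mu\big(|\ell_k|\le\log2\big)\Big\}.
$$
*This holds for any volume-preserving involutions. For Langevin proposals, $\alpha_0\epsilon_0^2\le\epsilon_0^{2-d}(\int\sqrt\pi)^2$.*

Thus, if $d\ge3$ and $\int\sqrt\pi<\infty$, the additive term vanishes as $\epsilon_0\to\infty$. Up to that term, AutoStep has at least $1/18$ of the speed of any MALA on the grid with the customary acceptance rate $0.574$.

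**Proposition 3.4 (Sharpness for general involutions).** *Allow arbitrary involutions on finite spaces, with a move at level $k$ assigned length $\epsilon_k$.*

1. *The constant in $S(H)\ge\frac12\sum_kS(M_k)$ is optimal. If the grid ratio 2 is replaced by $\beta\in(1,\sqrt2)$, then $S(H)/\sup_kS(M_k)$ can be arbitrarily small.*
2. *The acceptance threshold $1/2$ in Theorem 3.3 cannot be lowered, even with a smaller constant in place of $4/9$.*
3. *No exact rule can guarantee a fraction larger than $O(1/\log\Lambda)$ of $\sum_kJ_\omega(M_k)$ for all $\Lambda$-regular weights at once.*

### 3.3 Theoretical results: irreducibility

Biron-Lattes et al. (2024) prove that autoMALA is $\pi$-invariant when $\pi$ is twice continuously differentiable and vanishes at infinity. These conditions do not give irreducibility.

**Theorem 3.5 (autoMALA can be reducible).** *For every $\epsilon_0>0$, there are an open interval $I$ and a density $\pi\propto e^{-U}$ on $\mathbb R$ with the following properties. The potential $U$ is $C^\infty$, tends to infinity, and has bounded first and second derivatives. All moments of $\pi$ are finite. The autoMALA kernel with unit mass and initial step size $\epsilon_0$ never moves from a point of $I$, and never enters $I$ from outside.*

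The chain therefore fails to converge to $\pi$ from every starting point. The target is exactly Gaussian near $I$, so the failure cannot be seen from its local shape.

**Theorem 3.6 (A random initial step size restores ergodicity).** *Let $U\in C^2(\mathbb R^d)$ tend to infinity, with $e^{-U}$ integrable. Run autoMALA with a fixed mass matrix. At each iteration, redraw $\epsilon_0$ independently from a density that is positive on some half-line. Then the chain converges to $\pi$ in total variation from every starting point.*

## 4 CONCLUSION

For a suitable search, the reversibility check costs only a constant factor in one-step efficiency, compared with any exact choice of step size from the grid. The bounds favour searching from large steps downwards and using an admissibility test that is symmetric in the two ends of a move.

The efficiency results concern stationary averages per iteration. They are not mixing time bounds, and they do not cover the one-sided search of the original autoMALA. Nor do they assert optimality per gradient evaluation: choosing uniformly among $n$ step sizes earns $1/n$ of their sum at the cost of one evaluation. The counterexample is one-dimensional and concerns the adjusted kernel with fixed parameters. We make no claim about round-based tuning with unadjusted steps.

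---

# Supplementary Materials

## A PROOFS

### A.1 Charging rejections to larger steps

**Lemma A.1.** *Let $\nu$ be a finite measure, and let $0<c\le3$. For each $k\ge0$, let $L_k$ be an involution preserving a set $G_k$, with $\nu(B)\le c\,\nu(L_kB)$ for all measurable $B\subset G_k$. Define*
$$K(z)=\inf\{k:z\in G_k\},\qquad m_k=\nu(K=k,\ K\circ L_k=k).$$
*Then*
$$\sum_k\epsilon_k^2m_k\ge\max\Big\{\sup_k\epsilon_k^2\nu(G_k),\ \frac{3-c}4\sum_k\epsilon_k^2\nu(G_k)\Big\}.$$

*Proof.* Put $F_k=\nu(K\le k)$ and $F_{-1}=0$. Let $B=\{K=k,\ K\circ L_k\ne k\}$. Since $L_kB\subset G_k$, we have $L_kB\subset\{K<k\}$. Hence
$$F_k-F_{k-1}-m_k=\nu(B)\le cF_{k-1}.$$
With $f_k=\epsilon_k^2F_k$, this reads $f_k\le\frac{1+c}4f_{k-1}+\epsilon_k^2m_k$. Iterating gives $f_k\le\sum_i\epsilon_i^2m_i$. Summing over $k$ gives $\frac{3-c}4\sum_kf_k\le\sum_k\epsilon_k^2m_k$. Finally, $\nu(G_k)\le F_k$. ∎

Let $\nu_0$ be Lebesgue measure on $\{(z,h):0<h<\mu(z)\}$, and let $L_k$ act on $z$ alone. The set
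$$G_k=\{(z,h):z\in\Gamma_k,\ 0<h<\mu(z)\wedge\mu(L_kz)\}$$
is $L_k$-invariant, and $L_k$ preserves $\nu_0$ on it.

*Proof of Theorem 3.1.* Algorithm 1 applies $L_k$ on $\{K=k=K\circ L_k\}$, and the identity outside these sets. The sets are disjoint, and each is preserved by its $L_k$. The algorithm is therefore a $\nu_0$-preserving involution, so its $z$-marginal is $\mu$-reversible.

Apply Lemma A.1 with $\nu=\omega\nu_0$ and $c=\Lambda$. Here $\sum_k\epsilon_k^2m_k=S_\omega(H)$ and $\epsilon_k^2\nu(G_k)=S_\omega(M_k)$. The comparison with $Q$ follows from (1). ∎

*Proof of Theorem 3.3.* Put $\rho_k=e^{-|\ell_k|}$ and $\Phi_k(a)=\mu(\rho_k\ge a)$. We have
$$\mu\wedge(\mu\circ L_k)=\frac{\rho_k}{1+\rho_k}\,(\mu+\mu\circ L_k).$$
So for every $L_k$-invariant set $B$,
$$\int_B(1\wedge e^{\ell_k})\,d\mu=\int_B\frac{2\rho_k}{1+\rho_k}\,d\mu.\tag{2}$$
In particular, $\alpha_k=\int_0^12(1+a)^{-2}\Phi_k(a)\,da$.

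Fix $a\ge1/3$. Apply Lemma A.1 to $\mu$ and the sets $\{\rho_k\ge a\}$, with $c=1/a$, and call the resulting masses $m_k(a)$. For $k\ge1$, AutoStep selects level $k$ and passes its check exactly on the set defining $m_k(a)$. By (2), at least half of this mass survives the Metropolis–Hastings step.

The threshold $a$ has density $2(1-a)$. Also $m_0(a)=\Phi_0(a)$ and $1-a\le2(1+a)^{-2}$. Therefore
$$S(\mathrm{AutoStep})+\alpha_0\epsilon_0^2\ge\int_{1/3}^1(1-a)\sum_{k\ge0}\epsilon_k^2m_k(a)\,da.\tag{3}$$
For $t\in(1/3,1]$,
$$\frac{\int_{1/3}^t(1-a)\,da}{\int_{1/3}^t2(1+a)^{-2}\,da}=\frac{(1+t)(5-3t)}9\ge\frac49 .$$
Since $\Phi_k$ is nonincreasing, it is a mixture of indicators of such intervals. Hence
$$\int_{1/3}^1(1-a)\Phi_k\,da\ge\frac49\int_{1/3}^1\frac{2\Phi_k}{(1+a)^2}\,da\ge\frac49\Big(\alpha_k-\frac12\Big).$$
Together with (3) and the first bound of Lemma A.1, this gives the first claim. The second follows from the other bound of the lemma, because
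$$\int_{1/3}^{1/2}(1-a)\frac{3-1/a}{4}\,da=\frac{11}{96}-\frac14\log\frac32>\frac1{80}.$$

Finally, the Langevin proposal density is at most $\epsilon_0^{-d}$. Thus $\alpha_0\le\epsilon_0^{-d}\iint\sqrt{\pi(x)\pi(y)}\,dx\,dy$. ∎

### A.2 The random-order search

**Lemma A.2.** *Fix $z$. Let $G$ be any set of indices with $\delta_k(z)\le D$ for all $k\in G$. For $0<\gamma\le1$,*
$$\sum_{k\in G}\delta_k^\gamma\le\frac{6.4}\gamma D^\gamma,\qquad\Big(\sum_{k\in G}\delta_k\Big)^2\le9\sum_{k\in G}\delta_k^2 .$$

*Proof.* Write $\delta_k=\epsilon_kn(\epsilon_k)$, where $n(\epsilon)=|p-\epsilon\nabla U(x)/2|$. Then $n(\epsilon)^2=c_0+c_1(\epsilon-\epsilon^\circ)^2$ for some $c_0,c_1\ge0$ and $\epsilon^\circ\in\mathbb R$. Split the indices into three groups.

- Among those with $\epsilon_k\ge\epsilon^\circ$, consecutive jumps have ratio at most $1/2$.
- At most two indices satisfy $\epsilon^\circ/4<\epsilon_k<\epsilon^\circ$.
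- If $\epsilon_k\le\epsilon^\circ/4$, then $n(\epsilon_k/2)\le\frac76n(\epsilon_k)$, so the ratio is at most $7/12$.

Consider a subsequence of a nonnegative sequence with ratio at most $r$. If its terms are at most $D$, their $\gamma$th powers sum to at most $D^\gamma/(1-r^\gamma)\le D^\gamma/(\gamma(1-r))$. This gives the constant $2+2+2.4$.

Expanding the square shows that the squared sum of the subsequence is at most $(1+r)/(1-r)$ times its sum of squares. Cauchy–Schwarz across the three groups gives the constant $3+2+3.8<9$. ∎

*Proof of Theorem 3.2.* Let $Z(z,h)$ be the sum of $\delta_k(z)^\gamma$ over admissible $k$. Let $m$ be the measure on triples $(z,h,k)$ obtained by restricting $\nu_0$ to $G_k$ for each $k$. Reversal, $(z,h,k)\mapsto(L_kz,h,k)$, preserves both $m$ and $\delta=\delta_k(z)$. A prime will denote evaluation after reversal.

Given $(z,h)$, the probability of selecting and accepting an admissible $k$ is
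$$\int_0^\infty\delta^\gamma e^{-tZ}e^{-t(Z'-\delta^\gamma)}\,dt=\frac{\delta^\gamma}{Z+Z'-\delta^\gamma}.$$
This expression is invariant under reversal, which proves reversibility.

Put $\bar\omega=(\omega+\omega')/2\le\Lambda\omega$ and
$$\Sigma=\sum_kJ_\omega(M_k)=\int\omega\delta^2\,dm=\int\bar\omega\delta^2\,dm.$$
We may assume $\Sigma>0$. Let $\mathsf E$ denote expectation under the reversal-invariant probability measure $\bar\omega\delta^2m/\Sigma$. By Jensen's inequality and Lemma A.2,
$$
\frac{J_\omega(H_\gamma)}\Sigma\ge\mathsf E\frac{\delta^\gamma}{Z+Z'}\ge\frac1{2\,\mathsf E[Z/\delta^\gamma]}\ge\frac{\gamma}{12.8\,(\mathsf E[\delta_*/\delta])^\gamma}.
$$
For sums over admissible indices, the second bound of Lemma A.2 gives $\delta_*\sum\delta_k\le3\sum\delta_k^2$. Consequently
$$\mathsf E[\delta_*/\delta]\le\frac\Lambda\Sigma\int\omega\,\delta_*\delta\,dm\le3\Lambda .$$
With (1), this proves the efficiency bound.

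For the cost, $\tau$ is exponential with rate $Z\ge\delta_*^\gamma$ and is independent of $K$. In either search, a step with jump $\delta$ is tested with probability at most $\delta^\gamma/Z$. Sum over $\delta\le\delta_*$ using Lemma A.2. ∎

### A.3 Sharpness

*Proof of Proposition 3.4.* Give each state a copy of zero mass. Whenever we specify no move for a state at some level, the involution exchanges it with its copy. All other copies are fixed. A search that finds no acceptable step stays put.

Take states $z=(z_0,\dots,z_n)\in\{0,1\}^{n+1}$, with mass proportional to $c^{\sum_iz_i}$. For $0\le k\le n$, let $L_k$ flip $z_k$ when $z_{k+1}=\dots=z_n=0$. The first available level is the position of the last nonzero bit, or 0 if there is none. Flipping a last nonzero bit in position $k\ge1$ makes an earlier level available. Hence the check can pass only at level 0, on a set of mass $(1+c)^{-n}$.

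For part 1, take $c=1$. Then $S(H)=2^{-n}\epsilon_0^2$ and $S(M_k)=2^{k-n}\epsilon_k^2$ for $k\le n$. Thus $S(H)/\sum_kS(M_k)\to1/2$. With grid ratio $\beta<\sqrt2$, we get $S(H)/S(M_n)=(\beta^2/2)^n\to0$.

For part 2, take $c>3$. Then $\alpha_n=2/(1+c)$, which can be arbitrarily close to $1/2$, whereas
$$\frac{S(\mathrm{AutoStep})+\alpha_0\epsilon_0^2}{\epsilon_n^2}\le2\Big(\frac4{1+c}\Big)^n\to0 .$$

For part 3, take $\epsilon_0=1$ and the uniform law on a centre and $n+1$ leaves. Let $L_k$ exchange the centre with leaf $k$, for $0\le k\le n$. Exactness at the centre forces some leaf $k$ to move with probability at most $1/(n+1)$. Give that leaf weight $\Lambda=16^n$, and give all other states weight 1. The fraction attained is at most $1/(n+1)+O(4^{-n})$. ∎

### A.4 A target with a frozen interval

Write $g_x=\nabla U(x)$ and $s=\epsilon^2$. The leapfrog step from $x$ that lands at $y$ has log acceptance ratio
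$$e_s(x,y)=U(x)-U(y)+\tfrac12(y-x)\cdot(g_x+g_y)+\tfrac s8\big(|g_x|^2-|g_y|^2\big).$$
With the step size doubled, the forward and reverse steps land respectively at
$$v=2y-x-sg_x,\qquad w=2x-y-sg_y .$$
Set $A=e_s(x,y)$, $B=e_{4s}(x,v)$ and $R=e_{4s}(y,w)$. Substitution gives
$$R=\big[U(y)+(x-y)\cdot g_y\big]-\big[U(w)+(x-w)\cdot g_w\big]+\tfrac s2\,g_w\cdot(g_y-g_w).\tag{4}$$

*Proof of Theorem 3.5.* Rescaling space and the step size by the same factor leaves all log acceptance ratios unchanged. It therefore suffices to treat one value of $\sigma=\epsilon_0^2$. We take $\sigma$ to be a small power of 4, so that $s$ ranges over $4^{\mathbb Z}$.

**A criterion for rejection.** Suppose both searches select the same $s\ne\sigma$. Then $A$ and $-A$ lie above the relevant threshold, while $B$ and $R$ lie below it, with one of these comparisons strict. Hence $\max(B,R)<-|A|$.

At $s=\sigma$, a search with a nonnegative initial log ratio starts doubling. It returns $\epsilon_0$ only if the doubled step has a negative log ratio.

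The check therefore fails for all $(a,b)$, and we call $(s,y)$ *blocked*, in either of these situations:

- $s\ne\sigma$, and at least one of $B$, $R$, $A+B$, $A+R$ is nonnegative;
- $s=\sigma$, and either $A,B\ge0$ or $A\le0\le R$.

We will show that all $(s,y)$ are blocked for $x\in I=(0.999,1.001)$. Passing the check is symmetric in the two endpoints, so this also excludes moves into $I$.

**Construction of the target.** Let $\chi$ be a smooth nondecreasing function that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $t\ge0.7$, put
$$V(t)=\tfrac12t^2-\big(\tfrac12t^2+1\big)\,\chi\big(100(t-1.11)\big).$$
Thus $V$ is quadratic up to $1.11$ and equals $-1$ from $1.12$ onwards. Extend it smoothly to the left by
$$V(t)=\tfrac12t^2+\tfrac\sigma5\chi(7-10t)\ \text{ on }[0.6,0.7],\qquad V'(t)=t\,\chi(10t/\sigma)\ \text{ on }(-\infty,0.6].$$
Choose $\sigma\le10^{-3}$ so small that $\sigma\max_{t\ge0.7}|V'|\le10^{-3}$ and $V'\ge0$ on $[0.6,0.7]$.

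The function $\psi(t)=V(t)-t_+^2/2$ is nonincreasing, is constant for $t\le0$, and vanishes on $[0.7,1.11]$. Moreover,
$$0\le\psi\le\tfrac\sigma4,\quad0\le V'\le t_+\quad(t\le1.11);\qquad\psi\ge\tfrac\sigma5,\quad|\psi'|\le\tfrac\sigma{10}\quad(t\le0.6).$$

Finally, let $U=V+\theta T$, where $\theta>0$ is small and is chosen last, and
$$T(t)=\chi(|t|-300)\,|t|^{1/2}\exp\big(\sin(2\pi\log_4|t|)\big),\qquad T(0)=0.$$
We have $T^{(i)}(t)=O((1+|t|)^{1/2-i})$ for $i=0,1,2$, and $T(t)\ge|t|^{1/2}/e$ for $|t|\ge301$. The stated regularity and moment properties follow. Differentiation also gives
$$tT'(t)\ge4T(t)\quad\text{if }|t|\ge301\text{ and }|t|/4^j\in[0.97,1.03]\text{ for some integer }j.\tag{5}$$

**Formulas for the log ratios.** Fix $x\in I$, so that $g_x=x$. For $t\in[0,1.12]$,
$$e_s(x,t)=-\psi(t)+\tfrac12(t-x)\psi'(t)+\tfrac s8(x^2-g_t^2).\tag{6}$$
For $t\notin(0,1.12)$,
$$e_s(x,t)=-V(t)+\tfrac12xt+\tfrac s8x^2+\theta\Big[-T(t)+\tfrac12(t-x)T'(t)-\tfrac{s\theta}8T'(t)^2\Big].\tag{7}$$
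These have the following consequences.

- **(i)** If $0\le y\le x$, then $A\ge s(x^2-y^2)/8-\psi(y)$.
- **(ii)** $B\ge0$ if $v\in[0.7,x]$, or if $v\in[0,x]$ and $s\ge\sigma$. This is (i) at $4s$, using $(x^2-0.49)/2>1/4$.
- **(iii)** If $v\notin(0,1.12)$, then $B=x(y-x/2)-V(v)+\theta W$, where $W=-T(v)+\frac12(v-x)T'(v)-\frac{s\theta}2T'(v)^2$.
- **(iv)** If $s=\sigma$ and $y\le0.6$, then $A<0$. For $y\ge0$, (6) gives $A\le\sigma(-\frac15+\frac x{20}+\frac{x^2}8)<0$. For $y<0$, use (7) with $\theta$ small.

Put $Y_s=\max(2.4,\,s/100)$ and $y_s=0.86/(1+s)$. We distinguish six cases.

**Case 1: $|y|\ge Y_s$.** Here $s\le100|y|$, so $sg_y=O(\theta|y|^{1/2})$. Also $g_y=0$ unless $|y|>300$. Hence $w>1.12$ if $y<0$, and $w<0$ if $y>0$. Further, $|w|-|y|=O(|y|^{1/2})$ and $1+|w|\asymp|y|$.

The function $T(t)-tT'(t)$ is even and has derivative $O((1+|t|)^{-1/2})$. So (4) yields, uniformly in $s$ and $y$,
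$$R=-\operatorname{sign}(y)\,\big(1+\psi(0)\big)+O(\theta).$$
If $y<0$, then $R>0$, and (iv) handles $s=\sigma$. If $y>0$, then (7) gives $A\ge2$, so $A+R>0$. When also $s=\sigma$, we have $v>1.12$, and (iii) gives $B=1+x(y-x/2)+O(\theta\sqrt y)>0$.

**Case 2: $-2.4\le y\le y_s$.** We have $w\ge2x-(1+s)y_+>1.12$ and $w<5$. By (4),
$$R=V(y)+(x-y)g_y+1\ge1.$$
This blocks all $s\ne\sigma$. With (iv), it blocks $s=\sigma$ for $y\le0.6$. The remaining values at $s=\sigma$ are treated in Case 4.

**Case 3: $s\ge4$, all remaining $y$.** Now $|y|<Y_s$, so $v=2y-x(1+s)<0$. We claim that $W\ge0$.

If $s\le256$, then $|v|<300$ and $W=0$. Otherwise $|v|/s\in[0.97,1.03]$, and (5) gives
$$W\ge\tfrac14|v|\,|T'(v)|-\tfrac{s\theta}2T'(v)^2\ge0$$
for small $\theta$. Thus $B\ge x(y-x/2)-\sigma/4$, which is positive if $y\ge0.6$. The other possibilities are as follows.

- If $s=4$ and $0.172<y<0.6$, then (i) gives $A+B\ge y(x-y/2)-\sigma/2>0$.
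- If $s\ge16$ and $0<y<0.6$, then $A+B\ge2(x^2-0.36)-x^2/2-\sigma/2>0$.
- If $-s/100<y<-2.4$, then $s\ge256$, and (7) gives
$$A+B\ge s\Big(\frac{x^2}8-\frac{3x}{200}-O(\theta)\Big)-\frac{x^2+\sigma}2>0.$$

In the last three cases $s\le1$, and $T$ vanishes at every point used.

**Case 4: $s\le1$, all remaining $y\le x$.** Here $v\le x$.

Suppose first that $s=\sigma$, so $y>0.6$. Then $v\ge0$, and $B\ge0$ by (ii). If $y\ge0.7$, then $A\ge0$ by (i). If $y<0.7$, then $R\ge1$ by Case 2, so the pair is blocked whatever the sign of $A$.

Suppose next that $s\ne\sigma$, so $y>y_s$. If $s<\sigma$, then $v>0.7$. If $\sigma<s\le1/4$, then $v>0$. In both situations $B\ge0$ by (ii). If $s=1$, then $v\le0$ and
$$A+B\ge x(y-x/2)+(x^2-y^2)/8-\sigma/2.$$
The right side increases in $y$ and exceeds $0.03$ at $y_s=0.43$.

**Case 5: $s\le1/16$ and $x<y<2.4$.** If $y\le1.11$, then $w\in[0.8,x]$, and
$$A=s(x^2-y^2)/8<0<s(y^2-w^2)/2=R.$$
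If $y>1.11$, then $v>1.12$ and $B>0$ by (iii). If $y\ge1.12$, then also $A>0$ by (7).

It remains to treat $s=\sigma$ and $y\in(1.11,1.12)$. Since $B>0$, it suffices to show $A+R\ge0$. The choice of $\sigma$ gives $w\in[0.87,0.895]$. The terms $\psi(y)$ in $A$ and $R$ cancel, leaving
$$A+R=\tfrac12(x-w)|\psi'(y)|+\tfrac\sigma8\big(x^2+3g_y^2-4w^2\big).$$
If $g_y\ge1$, both terms are nonnegative. Otherwise $|\psi'(y)|=y-g_y\ge0.11$, and the sum is at least $0.005-\sigma/2>0$.

**Case 6: $s\in\{1/4,1\}$ and $x<y<2.4$.** Put $t=y-x$. If $t\le sx/2$, then $v\in[0,x]$, and $B\ge0$ by (ii). Otherwise $y>1.12$, so $g_y=0$ and $w=x-t$. Equations (4) and (7) give
$$A+R\ge\frac{x^2+xt}2+\frac{sx^2}8-\frac{(x^2-t^2)_+}2-\frac{s(x-t)_+^2}2-\frac\sigma4 .$$
The right side increases in $t$. At $t=sx/2$ it equals
$$\frac{x^2s(5s-1-s^2)}8-\frac\sigma4\ge\frac{3x^2}{512}-\frac\sigma4>0.$$

All pairs $(s,y)$ are therefore blocked. ∎

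### A.5 Ergodicity with a random initial step size

*Proof of Theorem 3.6.* For fixed $\epsilon_0$, Biron-Lattes et al. (2024) prove that autoMALA is $\pi$-invariant under these assumptions. Their termination argument applies at every position when the momentum is nonzero. The mixture kernel $P$ is thus well defined and $\pi$-invariant. Apart from an atom at $x$, the law $P(x,\cdot)$ is absolutely continuous, because $p\mapsto y$ is an affine bijection at each step size.

Fix $x,y$ with $|g_y|>|g_x|$, and use the notation of Section A.4. Then $A<0$ for all large $s$. We claim that $R<0$ for arbitrarily large $s$.

Put $\varphi(s)=U(2x-y-sg_y)$. Then $\varphi(s)\to\infty$ and $\varphi'=-g_y\cdot g_w$. For $s\ge1$, (4) gives
$$
\begin{aligned}
R&=U(y)+(x-y)\cdot(g_y+g_w)-\varphi+\tfrac s2\varphi'-\tfrac s2|g_w|^2\\
&\le c-\varphi+\tfrac s2\varphi'-\tfrac s4|g_w|^2,
\end{aligned}
$$
where $c=U(y)+(x-y)\cdot g_y+|x-y|^2$.

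Suppose that $R\ge0$ for all large $s$. Then $\varphi-c\le s\varphi'/2$, so $(\varphi-c)/s^2$ is eventually nondecreasing. It is also eventually positive. On the other hand,
$$\varphi-c\le s\big(\tfrac12|g_y||g_w|-\tfrac14|g_w|^2\big)\le\tfrac s4|g_y|^2,$$
so $(\varphi-c)/s^2\to0$. This contradiction proves the claim.

By continuity, the event that $A<0$ and $R<0$ at $s=\epsilon_0^2$ has positive probability. Given this event, the thresholds satisfy $\log a<A$ and $\max(A,R)<\log b$ with positive probability. The search from $x$ then keeps $\epsilon_0$. The search from $y$ doubles once and returns $\epsilon_0$. Hence $P$ has a positive transition density, in both directions, whenever $|g_x|\ne|g_y|$.

The continuous function $|\nabla U|$ vanishes at a minimizer of $U$ and is not identically zero, so its range contains an interval. For any $x,x'$, the set of $y$ with $|g_y|\notin\{|g_x|,|g_{x'}|\}$ is therefore open and nonempty. It follows that $P^2$ dominates a kernel with an everywhere positive density, so $P$ is $\pi$-irreducible and aperiodic.

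A $\pi$-invariant kernel with these two properties converges in total variation from $\pi$-almost every point (Tierney, 1994, Theorem 1). From an arbitrary point, the first move occurs in finite time and has an absolutely continuous law. Conditioning on that move and applying dominated convergence completes the proof. ∎
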